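# The Deletion Radius: Exact Minimax Approximation of Geometric Support Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Support Behavior Regularization (GSBR) replaces the squared distance to a base policy's support by the squared distance to a union of balls around $N$ sampled actions. Xu, Berg, Ke and Levine proved that the uniform error of this replacement tends to zero when the radius is a quantile of nearest-neighbor distances, but gave no rate. We determine both the worst-case error of their rule and the least error achievable by any rule, including the leading constants. Let the action space have dimension $d\ge2$ and diameter $D$, and suppose that balls of radius $r$ centered in the support have probability at least $\min\{1,cr^k\}$. For all $c,k>0$, the minimax expected uniform error is

$$(1+o(1))\,D\left(\frac{\chi(k,d)\log N}{kcN}\right)^{1/k},$$

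where $\chi(k,d)$ is explicit and equals $(d-1)/2$ for $k\ge d-1$. Every fixed quantile loses a factor of exactly two. A new radius, which has no hyperparameter, attains the minimax constant for all $c$ and $k$ at once. On a class of policies with round supports, it beats every fixed quantile by a power of $N$. We also prove finite-sample bounds that contain the original theorem and need no density.

## 1 Introduction

A pretrained policy can guide reinforcement learning by indicating which actions are plausible. GSBR (Xu et al., 2026) does so by charging the actor its squared distance to that policy's support. Since the support is seen only through samples, the method surrounds each sample with a ball and measures the distance to their union.

Theorem 4.1 of Xu et al. bounds the resulting error at a fixed action and a fixed radius. In the algorithm, however, both the action and the radius depend on the samples. For that case the theorem gives a one-sided inequality and convergence without a rate. Its authors also suggest looking for better radii with fewer hyperparameters. We therefore ask: *how accurately can $N$ samples determine the support penalty, and which radius achieves that accuracy?*

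Two observations lead to the answer. First, the largest error caused by unsampled actions can be bounded through the largest change caused by deleting one sampled action. This yields a radius that centers the error. Second, squared distances are most sensitive far from the support, and a small subset of the support nearly determines them there. The size of this subset sets the minimax constant.

We contribute (1) the exact asymptotic minimax error for every polynomial lower bound on ball probabilities, (2) the exact worst-case error of the quantile radius, which is twice as large, (3) a tuning-free radius that attains the minimax constant, and (4) finite-sample bounds for arbitrary base policies, which yield a polynomial separation between the two radii.

## 2 Related Work

**Guarantees for support penalties.** Xu et al. (2026) assume a continuous density. In the notation of Section 3, they prove

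$$\ell_{\rm supp}\le \ell_r+2Dr,\qquad \mathbb E|\ell_r(a)-\ell_{\rm supp}(a)|\le 2Dr+D^2(1-\lambda_r)^N,\qquad \mathbb E\|\ell_{r_q}-\ell_{\rm supp}\|_\infty\to0. \tag{1}$$

We strengthen the second statement and replace the third by an exact worst-case asymptotic.

**Support estimation.** The union-of-balls estimator is due to Devroye and Wise (1980). Two lines of later work are closest to ours.

*Rates under mass conditions.* Extending Cuevas and Rodríguez-Casal (2004), Chazal et al. (2013) study the class considered here. They show that the Hausdorff distance between sample and support exceeds $2r$ with probability at most $2^k(cr^k)^{-1}e^{-Ncr^k}$. At radius zero, this bounds the penalty error by $(4+o(1))D(\log N/(cN))^{1/k}$, so the order of our upper bound is already implicit in their work. Their lower bound, stated for persistence diagrams, has no logarithm. Faster rates are known under shape restrictions (Rodríguez-Casal, 2007; Brunel, 2019). We prove matching upper and lower bounds for the penalty, with the same constant and without shape restrictions.

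*Exact constants.* Korostelev, Simar and Tsybakov (1995) obtain an asymptotically efficient Hausdorff estimator from uniform samples under a planar monotone boundary. The idea of enlarging an inner estimate to center its error comes from that literature. Penrose (2023) finds limit laws for the covering radius of samples from fixed regular domains. Our result concerns a different loss, allows irregular and singular distributions, and attains the constant without knowing the class.

**Convex approximation.** A bounded convex body can be approximated within $t$ using $O(t^{-(d-1)/2})$ facets or vertices (Dudley, 1974; Bronshtein and Ivanov, 1975). We need a statement of this kind for the distance function of a nonconvex set of prescribed dimension, and prove it as Lemma A.2. The proof draws on the primal and polar packing arguments of Arya et al. (2019), the gradient of the log-Laplace transform as used by Klartag (2006), and the self-concordance calculation of Bubeck and Eldan (2015).

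## 3 Preliminaries

**Base policy and references.** Let $d\ge2$, and let the action space $\mathcal A\subset\mathbb R^d$ be compact with diameter $D>0$. At a fixed state, the base policy is a Borel probability measure $\mu$ on $\mathcal A$, with support $S$. The references $b_1,\dots,b_N$ are independent draws from $\mu$, with $N\ge2$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal A$.

**Penalties.** Let $\rho(a)=\operatorname{dist}(a,S)$, and let $X_1(a)\le X_2(a)$ be the two smallest of the $N$ numbers $|a-b_i|$. The ideal penalty and the GSBR penalty with radius $r$ are

$$\ell_{\rm supp}(a)=\rho(a)^2,\qquad \ell_r(a)=[X_1(a)-r]_+^2 .$$

For $q\in(0,1)$, the *quantile radius* $r_q$ is the $\lceil qN\rceil$-th smallest of the distances $u_i=\min_{j\ne i}|b_i-b_j|$.

**Mass condition.** Put $\lambda_r=\inf_{p\in S}\mu(B(p,r))$. By compactness, $\lambda_r>0$ for $r>0$. For $c,k>0$, define

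$$\mathcal P(c,k)=\bigl\{\mu:\ \lambda_r\ge\min\{1,cr^k\}\text{ for all }r>0\bigr\}.$$

This is the standard assumption of set estimation. Values $k<d$ describe low-dimensional supports, while $k>d$ allows densities that vanish at the boundary. An estimator $\hat\ell$ is any measurable rule that turns the references into a function on $\mathcal A$. Its worst-case error is

$$\mathcal R_N(\hat\ell)=\sup_{\mu\in\mathcal P(c,k)}\mathbb E\|\hat\ell-\ell_{\rm supp}\|_\infty .$$

**Challenges.** There are three obstacles to a sharp result: (1) the right radius depends on the unknown $c$ and $k$; (2) a quantile measures typical gaps between samples, whereas the uniform error is caused by exceptional gaps; (3) a union bound over an ordinary net of $S$ counts too many gaps and gives the wrong constant.

## 4 The Deletion Radius

Section 4.1 constructs the radius, Section 4.2 states its guarantees, and Section 4.3 shows how to compute it.

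### 4.1 Centering the approximation error

At radius zero, the penalty overestimates $\ell_{\rm supp}$ by at most

$$H_1=\max_{a\in\mathcal A}\{X_1(a)^2-\rho(a)^2\}.$$

A radius $r$ lowers the penalty by up to $2Dr$, which suggests taking $r=H_1/(4D)$. Since $H_1$ is unobservable, we substitute the largest effect of deleting one reference:

$$\Delta=\max_{a\in\mathcal A}\{X_2(a)^2-X_1(a)^2\},\qquad r_\star=\frac{\Delta}{4D}. \tag{2}$$

We call $r_\star$ the *deletion radius*. It is a multivariate relative of the use of the last spacing to estimate an endpoint (Robson and Whitlock, 1964).

### 4.2 Approximating the penalty with the optimal constant

For $y,w\ge0$, let $R(y,w)=\min\{[y-w]_+,w\}=[y-w]_+-[y-2w]_+$. Define

$$\chi=\chi(k,d)=\max_{w\in[0,1/2]^{d-1}}\ \min_{y\in[0,1]}\Bigl\{k(1-y)+\sum_{j=1}^{d-1}R(y,w_j)\Bigr\},\qquad t_N=\left(\frac{\chi\log N}{kcN}\right)^{1/k}. \tag{3}$$

Lemma A.1 shows that $0<\chi<k$ and that

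$$\chi=\begin{cases}(d-1)/2,&k\ge d-1,\\[2pt] k(1-2^{-m})+l\,2^{-m-1},&k,m,l\text{ integers},\ d-1=mk+l,\ 0\le l<k.\end{cases} \tag{4}$$

A bounded density forces $k\ge d$, so $\chi=(d-1)/2$ in the setting of Xu et al.

**Approximation Guarantee.** Our main theorem compares the best possible estimator with the two radii.

**Theorem 4.1 (Exact approximation error).** *Suppose $\mathcal A$ is the closure of its interior. Fix $c,k>0$ and $q\in(0,1)$. As $N\to\infty$,*

$$\inf_{\hat\ell}\mathcal R_N(\hat\ell)=(1+o(1))\,Dt_N, \tag{5}$$

$$\mathcal R_N(\ell_{r_q})=(2+o(1))\,Dt_N, \tag{6}$$

$$\mathcal R_N(\ell_{r_\star})=(1+o(1))\,Dt_N. \tag{7}$$

*If $k>d$, all three statements remain true when $\mathcal P(c,k)$ is restricted to policies with continuous densities.*

Appendix A.3 contains the proof. The infimum in (5) includes estimators that know $c$ and $k$ and need not use balls. To first order, neither freedom gives an advantage over (2).

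The next theorem holds for every policy and every sample size. Define

$$I_n(r)=\int_r^\infty 2[D-z]_+(1-\lambda_z)^n\,dz,\qquad \Lambda_\varepsilon=\inf_{a\in\mathcal A}\mu\{x:|a-x|^2\le\rho(a)^2+\varepsilon\},$$

$$U_N=\inf_{\varepsilon>0}\Bigl\{2\varepsilon+2D^2(1+4D^2/\varepsilon)^d(1-\Lambda_\varepsilon)^{\lfloor N/2\rfloor}\Bigr\}.$$

**Theorem 4.2 (Finite-sample error).** *For every $\mu$, $N\ge2$, $a\in\mathcal A$, $r\ge0$ and $q\in(0,1)$,*

$$\mathbb E|\ell_r(a)-\ell_{\rm supp}(a)|\le 2Dr+I_N(2r), \tag{8}$$

$$\mathbb E|\ell_{r_q}(a)-\ell_{\rm supp}(a)|\le \frac{2-q}{1-q}\,I_{N-1}(0), \tag{9}$$

$$\mathbb E\|\ell_{r_q}-\ell_{\rm supp}\|_\infty\le U_N+\frac{I_{N-1}(0)}{1-q},\qquad \mathbb E\|\ell_{r_\star}-\ell_{\rm supp}\|_\infty\le U_N. \tag{10}$$

The proof, in Appendix A.4, is elementary. Since $I_N(2r)\le D^2(1-\lambda_{2r})^N$, inequality (8) strengthens the second statement in (1). Since $\Lambda_{2Dr}\ge\lambda_r>0$, both $U_N$ and $I_N(0)$ tend to zero, so (10) implies the third. The first follows from (11) below.

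### 4.3 Practical Implementation

At each action $a$, the largest of the numbers $\min_{j\ne i}|a-b_j|^2-|a-b_i|^2$ is $X_2(a)^2-X_1(a)^2$. Differences of squared distances are affine in $a$. When $\mathcal A$ is a box or another polytope, computing $r_\star$ therefore takes $N$ linear programs in $d+1$ variables.

> **Algorithm 1: GSBR penalty with the deletion radius**
>
> 1. For each $i$, compute
> $$\Delta_i=\max\bigl\{z:\ a\in\mathcal A,\ \ z\le2\langle a,b_i-b_j\rangle+|b_j|^2-|b_i|^2\ \text{ for all }j\ne i\bigr\}.$$
> 2. Set $r_\star=\max_i\Delta_i/(4D)$.
> 3. Return $a\mapsto[\min_i|a-b_i|-r_\star]_+^2$.

## 5 Analytical Results

We now use the theorems to answer three questions about the choice of radius.

**Can tuning the quantile close the gap?** No fixed quantile can, because the constant in (6) does not depend on $q$. The proof gives the same constant for $r=0$. In the worst case, the quantile radius is too small to affect the leading term.

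**Is the gain ever larger than a factor of two?** Yes. On round supports the quantile radius is too large, and its bias dominates the error.

**Corollary 5.1.** *Let $\mu$ have a bounded density $f$ and support $S\ne\mathcal A$. Suppose there are $r_0,f_0>0$ and $0\le\sigma<(d-1)/2$ such that every point of $S$ lies in a ball $B(z,r_0)\subset S$ on which $f(x)\ge f_0(r_0-|x-z|)^\sigma$. Then, for every fixed $q$,*

$$\mathbb E\|\ell_{r_\star}-\ell_{\rm supp}\|_\infty=O\Bigl((\log N/N)^{2/(d+1+2\sigma)}\Bigr),\qquad \mathbb E\|\ell_{r_q}-\ell_{\rm supp}\|_\infty=\Omega(N^{-1/d}).$$

The proof is in Appendix A.5. For a uniform distribution on a finite union of balls, the two exponents are $2/(d+1)$ and $1/d$.

**Is the logarithm needed at a fixed action?** No. When $\lambda_r\asymp r^k$, optimizing the second bound in (1) gives order $(\log N/N)^{1/k}$, whereas (9) gives $O(N^{-1/k})$.

This order is optimal, by a two-point argument like that of Chazal et al. Fix an interior point $x\ne a$ of $\mathcal A$, and move it a distance $(cN)^{-1/k}$ toward $a$ to obtain $x'$. For large $N$, both $\delta_x$ and $(1-1/N)\delta_x+\delta_{x'}/N$ belong to $\mathcal P(c,k)$. Their penalties at $a$ differ by order $N^{-1/k}$, yet they produce the same sample with probability at least $1/4$.

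## 6 Conclusions

We found the exact minimax error for approximating the geometric support penalty under a polynomial mass condition. The union-of-balls form used by GSBR attains it once the quantile radius is replaced by the deletion radius. This replacement halves the worst-case error and removes the hyperparameter $q$.

Theorem 4.1 is asymptotic in fixed dimension, so it does not rank the radii at the small sample sizes used in practice. Our results concern the accuracy of the penalty rather than the return of the learned policy, and we report no experiments. Testing the deletion radius in training, and finding the second-order term in (5), remain open.

## A Appendix

### A.1 Basic estimates

Put $\phi(r)=\int_0^r2[D-z]_+\,dz$. Since $\rho\le X_1\le D$, every radius satisfies

$$0\le X_1^2-\ell_r=\int_0^r2[X_1-z]_+\,dz\le\phi(r),\qquad \ell_{\rm supp}-\ell_r\le\phi(r)\le2Dr. \tag{11}$$

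Let $H_2=\max_{\mathcal A}(X_2^2-\rho^2)$. Both $H_1$ and $\Delta$ are at most $H_2\le D^2$. Hence

$$\|\ell_{r_q}-\ell_{\rm supp}\|_\infty\le H_2+\phi(r_q),\qquad \|\ell_{r_\star}-\ell_{\rm supp}\|_\infty\le\max\{H_1,\Delta/2\}\le H_2. \tag{12}$$

Conditioning on $b_i$ gives $\Pr(u_i>z)\le(1-\lambda_z)^{N-1}$, so $\mathbb E\phi(u_i)\le I_{N-1}(0)$. At least $(1-q)N$ indices satisfy $u_i\ge r_q$, and $\phi$ is nondecreasing. Therefore

$$\mathbb E\phi(r_q)\le \frac{I_{N-1}(0)}{1-q}. \tag{13}$$

On $\mathcal P(c,k)$ we have $I_n(0)\le2D\int_0^\infty e^{-ncz^k}dz=O(n^{-1/k})$. Thus (13) is $o(t_N)$ uniformly over the class.

A maximal subset of $S$ with mutual distances greater than $r$ is an $r$-net, and the balls of radius $r/2$ around its points are disjoint. So, for $\mu\in\mathcal P(c,k)$,

$$S\text{ contains an }r\text{-net of size at most }\max\{1,2^k/(cr^k)\}. \tag{14}$$

Finally, a fixed set of mass at least $\lambda$ contains fewer than two references with probability at most

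$$\min\bigl\{(1+N\lambda)e^{-(N-1)\lambda},\ 2(1-\lambda)^{\lfloor N/2\rfloor}\bigr\}. \tag{15}$$

The first bound follows from the binomial formula. For the second, split the sample into two halves, one of which must miss the set.

### A.2 Auxiliary lemmas

**Lemma A.1.** *We have $0<\chi<k$, and (4) holds.*

*Proof.* The extrema in (3) are attained, by continuity. For $w=(1/2,0,\dots,0)$ the objective is $k(1-y)+[y-1/2]_+$, which is positive on $[0,1]$. Thus $\chi>0$. Given any $w$, let $y$ be its smallest positive coordinate, or $1$ if there is none. Then every $R(y,w_j)$ vanishes, so $\chi<k$.

Let $k\ge d-1$. Taking $y=1$ gives $\chi\le(d-1)/2$. Taking all $w_j=1/2$ makes the objective at least $(d-1)(1-y+[y-1/2]_+)\ge(d-1)/2$.

Now let $k$ be an integer and $d-1=mk+l$. Take $k$ coordinates equal to each of $2^{-1},\dots,2^{-m}$, and $l$ coordinates equal to $2^{-m-1}$. The objective telescopes to

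$$k(1-y)+k[y-2^{-m}]_++lR(y,2^{-m-1}).$$

This is nonincreasing in $y$, and its value at $y=1$ is the one in (4).

For the reverse inequality, let $Y$ equal $1$ with probability $2^{-m}$, and $2^{-i}$ with probability $2^{i-1-m}$ for $1\le i\le m$. Then $\mathbb EY=2^{-m}(1+m/2)$. On $[0,1/2]$, the function $w\mapsto\mathbb ER(Y,w)$ vanishes at $0$ and is piecewise linear, with breakpoints among $2^{-1},\dots,2^{-m-1}$. At each of these points it equals $w\Pr(Y\ge2w)=2^{-m-1}$. Averaging the objective over $Y$ gives

$$\chi\le k(1-\mathbb EY)+(mk+l)2^{-m-1}=k(1-2^{-m})+l2^{-m-1}.\qquad\square$$

**Lemma A.2.** *For each $\tau>0$ there is $C=C(d,D,c,k,\tau)$ with the following property. For all $\mu\in\mathcal P(c,k)$ and $0<t<1/e$, some $K\subset S$ with at most $Ct^{-\chi}\log^{d-1}(1/t)$ points satisfies*

$$\operatorname{dist}(a,K)\le\rho(a)+Ct\qquad\text{whenever }a\in\mathcal A\text{ and }\rho(a)\ge\tau .$$

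*Proof.* We use one standard consequence of Borell's lemma (Borell, 1974). There is a universal $C_0\ge1$ such that $\mathbb EY^4\le C_0^2(\mathbb EY^2)^2$ whenever $Y=\langle u,Z-\mathbb EZ\rangle$ and $Z$ has a log-concave density. Put $c_0=1/(8C_0)$. The constant $C$ may change from line to line.

Translate and rescale so that $\mathcal A\subset B(0,1)$. For $x\in\mathbb R^d$, let $f_x$ be the probability density on $B(0,1)$ proportional to

$$\exp\bigl(-(|a-x|^2-\rho(a)^2)/t\bigr).$$

It is log-concave, because $|a-x|^2-\rho(a)^2=\max_{p\in S}(|a-x|^2-|a-p|^2)$ is a maximum of affine functions of $a$. Let $m_x$ and $\Sigma_x$ be its mean and covariance, and write $\|v\|_x^2=v^\top\Sigma_xv$. We have $0\prec\Sigma_x\preceq I$. These densities form an exponential family with natural parameter $2x/t$, so the Jacobian of $x\mapsto m_x$ is $(2/t)\Sigma_x$.

*Step 1: modes are close to means.* Suppose $p$ is a nearest point of $S$ to $a\in B(0,1)$. Then $a$ maximizes $f_p$. If $Z$ has density $f_p$, then $Z'=(a+Z)/2$ has density $2^df_p(2z-a)$. By log-concavity and maximality of $f_p(a)$, this is at most $2^df_p(z)$. Jensen's inequality gives

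$$\tfrac14\langle v,a-m_p\rangle^2\le\mathbb E\langle v,Z'-m_p\rangle^2\le2^d\|v\|_p^2,$$

and hence

$$|\langle v,a-m_p\rangle|\le2^{1+d/2}\|v\|_p. \tag{16}$$

This also applies with $a=p$. Subtracting the two cases, with $v$ a unit vector along $a-p$, shows that the largest eigenvalue of $\Sigma_p^{1/2}$ is at least $2^{-2-d/2}\rho(a)$.

*Step 2: covariances change slowly.* Let $u,v\ne0$ and $x_\xi=x+\xi v$, and let $Z$ have density $f_{x_\xi}$. Differentiating, and then using Cauchy–Schwarz and Borell's bound, gives

$$\Bigl|\frac{d}{d\xi}\|u\|_{x_\xi}^2\Bigr|=\frac2t\Bigl|\mathbb E\bigl[\langle u,Z-m_{x_\xi}\rangle^2\langle v,Z-m_{x_\xi}\rangle\bigr]\Bigr|\le\frac{2C_0}{t}\|u\|_{x_\xi}^2\|v\|_{x_\xi}.$$

With $u=v$, this says that $t/\|v\|_{x_\xi}$ is $C_0$-Lipschitz in $\xi$. If $\|v\|_x\le c_0t$, that function stays at least $7C_0$ on $[0,1]$. Then $\log\|u\|^2_{x_\xi}$ changes by at most $2/7<\log2$, for every $u$. Thus

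$$\|v\|_x\le c_0t\quad\Longrightarrow\quad\tfrac12\Sigma_x\preceq\Sigma_{x+\xi v}\preceq2\Sigma_x\quad(0\le\xi\le1). \tag{17}$$

*Step 3: choosing $K$.* Let $S_\tau$ consist of all nearest points in $S$ to actions $a\in\mathcal A$ with $\rho(a)\ge\tau$. Each ellipsoid

$$E_p=\{p+v:\|v\|_p\le c_0t/3\}$$

contains $B(p,c_0t/3)$. We can therefore choose a finite maximal set $K\subset S_\tau$ whose ellipsoids are pairwise disjoint.

Let $\rho(a)\ge\tau$, and let $p$ be a nearest point to $a$. By maximality there are $p'\in K$ and $x\in E_p\cap E_{p'}$. By (17), $\Sigma_p\preceq2\Sigma_x\preceq4\Sigma_{p'}$. So $v=p-p'$ satisfies $\|v\|_p\le c_0t$. Applying (17) again gives $\|v\|_z\le\sqrt2c_0t$ for all $z$ on the segment $[p',p]$. Now

$$\begin{aligned}|a-p'|^2-\rho(a)^2&=2\langle v,a-p'\rangle-|v|^2\\&\le2\langle v,a-m_p\rangle+2\langle v,m_p-m_{p'}\rangle+2\langle v,m_{p'}-p'\rangle.\end{aligned}$$

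The first and third terms are at most $Ct$ by (16). The second equals $(4/t)\int_0^1\|v\|_{p'+\xi v}^2\,d\xi\le Ct$. Dividing by $|a-p'|+\rho(a)\ge2\tau$ gives $|a-p'|\le\rho(a)+Ct$.

*Step 4: a packing inequality at every scale.* Fix $y\in[0,1]$, and put $s=t^{1-y}$ and $T(x)=x+sm_x$. The Jacobian of $T$ is $I+(2s/t)\Sigma_x\succeq I$. Hence $\langle T(x)-T(x'),x-x'\rangle\ge|x-x'|^2$, and $T$ is injective. Also $|T(x)-x|\le s$. The sets $T(E_p\cap B(p,s))$, for $p\in K$, are therefore disjoint subsets of $S+B(0,2s)$. By (14), that set has volume at most $Cs^{d-k}$.

Let $\theta_{p1}\le\dots\le\theta_{pd}\le1$ be the eigenvalues of $\Sigma_p^{1/2}$. The set $E_p\cap B(p,s)$ contains an ellipsoid with semiaxes $\min\{c_0t/(3\theta_{pj}),s\}$. On it, (17) bounds the Jacobian determinant of $T$ below by $\prod_j(1+s\theta_{pj}^2/t)$. Changing variables and dividing by $s^d$ gives

$$\sum_{p\in K}\prod_{j=1}^d\min\Bigl\{\frac{t}{s\theta_{pj}},1\Bigr\}\max\Bigl\{1,\frac{s\theta_{pj}^2}{t}\Bigr\}\le Cs^{-k}.$$

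Write $\theta_{pj}=t^{w_{pj}}$ with $w_{pj}\ge0$. The $j$-th factor is exactly $t^{R(y,w_{pj})}$. For $j=d$ it is at least $\theta_{pd}$, which is bounded below by Step 1. For $j<d$, replace $w_{pj}$ by $\bar w_{pj}=\min\{w_{pj},1/2\}$. Since $y\le1$, this cannot decrease $R(y,\cdot)$. We obtain

$$\sum_{p\in K}t^{\,k(1-y)+\sum_{j<d}R(y,\bar w_{pj})}\le C\qquad\text{for every }y\in[0,1]. \tag{18}$$

*Step 5: counting.* Partition $[0,1/2]^{d-1}$ into at most $C\log^{d-1}(1/t)$ cubes of side at most $1/\log(1/t)$. Fix a cube and a point $w$ in it. By (3), some $y$ satisfies $k(1-y)+\sum_jR(y,w_j)\le\chi$. The function $R(y,\cdot)$ is 1-Lipschitz, so each $p$ with $\bar w_p$ in this cube contributes at least $e^{-(d-1)}t^\chi$ to (18). There are therefore at most $Ct^{-\chi}$ such points. Summing over the cubes finishes the proof. $\square$

The last lemma uses the exchangeability argument underlying conformal prediction (Vovk et al., 2005).

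**Lemma A.3.** *For every $\mu$ and $r>0$,*

$$\Pr(H_1>\Delta+2Dr)\le\frac1{(N+1)\lambda_r}.$$

*Proof.* Draw one more reference $b_{N+1}$. For $i\le N+1$, let

$$\Delta_i^+=\max_{a\in\mathcal A}\Bigl\{\min_{j\le N+1,\ j\ne i}|a-b_j|^2-|a-b_i|^2\Bigr\}.$$

Adding a point can only decrease the minimum, so $\Delta_i^+\le\Delta_i\le\Delta$ for $i\le N$.

Condition on original references for which $H_1>\Delta+2Dr$. Let $a$ attain $H_1$, and let $p\in S$ be nearest to $a$. With conditional probability at least $\lambda_r$, we have $|b_{N+1}-p|\le r$. In that case $|a-b_{N+1}|^2\le\rho(a)^2+2Dr$, so $\Delta_{N+1}^+\ge H_1-2Dr>\Delta$. Thus $\Delta_{N+1}^+$ is strictly the largest of the $\Delta_i^+$. By exchangeability, this last event has unconditional probability at most $1/(N+1)$. $\square$

### A.3 Proof of Theorem 4.1

**Theorem 4.1 restated.** *If $\mathcal A$ is the closure of its interior, then $\inf_{\hat\ell}\mathcal R_N(\hat\ell)$, $\mathcal R_N(\ell_{r_q})$ and $\mathcal R_N(\ell_{r_\star})$, divided by $Dt_N$, converge to $1$, $2$ and $1$. For $k>d$, the same holds over policies with continuous densities.*

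#### Upper bounds

Fix $\varepsilon>0$. All estimates in this part are uniform over $\mathcal P(c,k)$.

*A crude bound.* Let $h=\max_{p\in S}X_2(p)$. Since $X_2$ is 1-Lipschitz, $X_2\le\rho+h$ and $H_2\le2Dh$. By (14) and (15), whenever $cr^k\le1$,

$$\Pr(h>2r)\le\frac{2^{k+1}}{cr^k}e^{-\lfloor N/2\rfloor cr^k}.$$

So there is a constant $C_1$ with $\Pr(h>C_1t_N)=o(t_N)$.

*A sharp bound.* Let $G$ be the event that

$$X_2(a)^2-\rho(a)^2\le(2\rho(a)+\varepsilon)t_N\ \text{ for all }a\in\mathcal A,\qquad H_1\le\Delta+\varepsilon t_N. \tag{19}$$

We claim that $\Pr(G)\to1$. Lemma A.3, with $r=\varepsilon t_N/(2D)$, shows that the second condition fails with probability $O(1/\log N)$.

For the first condition, put $\tau=\varepsilon/(4C_1)$ and $\eta=\varepsilon/(8D)$. If $h\le C_1t_N$ and $\rho(a)<\tau$, then

$$X_2(a)^2-\rho(a)^2\le\varepsilon t_N/2+C_1^2t_N^2.$$

For the other actions, apply Lemma A.2 with $t=\eta t_N/C$. It gives a deterministic set $K\subset S$ of size at most $N^{\chi/k+o(1)}$ such that $\operatorname{dist}(a,K)\le\rho(a)+\eta t_N$ whenever $\rho(a)\ge\tau$. By (15), each ball $B(p,(1+\eta)t_N)$ with $p\in K$ contains fewer than two references with probability at most $N^{-(1+\eta)^k\chi/k+o(1)}$.

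With probability tending to one, all these balls contain two references. Then $X_2(a)\le\rho(a)+(1+2\eta)t_N$ whenever $\rho(a)\ge\tau$, and so

$$X_2(a)^2-\rho(a)^2\le2\rho(a)t_N+\varepsilon t_N/2+O(t_N^2).$$

This proves the claim. The complement of $G$ is also negligible in expectation:

$$\mathbb E[H_2\mathbf 1_{G^c}]\le2DC_1t_N\Pr(G^c)+D^2\Pr(h>C_1t_N)=o(t_N). \tag{20}$$

*The quantile radius.* On $G$ we have $H_2\le(2D+\varepsilon)t_N$. By (12), (13) and (20),

$$\mathcal R_N(\ell_{r_q})\le(2D+\varepsilon+o(1))t_N.$$

*The deletion radius.* On $G$ we have $\Delta\le(2D+\varepsilon)t_N$, so (11) gives

$$\ell_{\rm supp}-\ell_{r_\star}\le\Delta/2\le(D+\varepsilon)t_N.$$

In the other direction, $\ell_{r_\star}\le(X_1-r_\star)^2$ and $X_1\ge\rho$. Both parts of (19) bound $X_1^2-\rho^2$, and therefore

$$\ell_{r_\star}-\ell_{\rm supp}\le\min\{2\rho t_N,\Delta\}-\frac{\rho\Delta}{2D}+\varepsilon t_N+r_\star^2.$$

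Set $x=\rho/D$, $z=\Delta/(2Dt_N)$ and $v=\min\{x,z\}$. The first two terms together equal

$$Dt_N(2v-xz)\le Dt_N(2v-v^2)\le Dt_N.$$

Also $r_\star^2=O(t_N^2)$ on $G$. With (12) and (20), this gives

$$\mathcal R_N(\ell_{r_\star})\le(D+\varepsilon+o(1))t_N.$$

Letting $\varepsilon\downarrow0$ proves the upper bounds in (5)–(7).

#### Lower bounds

We construct many light modes, each of which determines the penalty at some distant action. We then apply Le Cam's mixture method to the removal of one mode.

Fix $\varepsilon\in(0,1/2)$, and take $N$ large throughout. Since $\mathcal A$ is the closure of its interior, we can choose orthonormal coordinates in which $0$ and $Le_d$ are interior points, with $L\ge(1-\varepsilon)D$. Put

$$\bar t=(1-2\varepsilon)^{1/k}t_N,\qquad t=(1-\varepsilon)\bar t,\qquad\omega=c\bar t^{\,k}=\frac{(1-2\varepsilon)\chi\log N}{kN}.$$

*Step 1: an index set.* Let $w$ attain the maximum in (3). The continuous function $y\mapsto\sum_jR(y,w_j)$ vanishes at $0$ and is at least $\chi$ at $1$. Choose $y_*$ where it equals $\chi$, and set $g_j=R(y_*,w_j)\le w_j$.

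Since $R$ is nondecreasing in $y$, the differences $g_j-R(y,w_j)$ are either all nonnegative or all nonpositive. Consequently

$$\sum_j[g_j-R(y,w_j)]_+=\Bigl[\chi-\sum_jR(y,w_j)\Bigr]_+\le k(1-y)\qquad(0\le y\le1). \tag{21}$$

Let $n_j=\lceil t^{-(1-\varepsilon)g_j}\rceil$ and $J=\prod_{j<d}\{0,\dots,n_j-1\}$. The size of $J$ is $M=N^{(1-\varepsilon)\chi/k+o(1)}$. Because $0<\chi<k$,

$$M\omega\to0,\qquad M(1-\omega)^N=N^{\varepsilon\chi/k+o(1)}\to\infty. \tag{22}$$

*Step 2: the points.* For $i\in J$, define

$$p_i=\bigl((i_jt^{1-w_j})_{j<d},\,-t|i|^2\bigr),\qquad p_i'=p_i-te_d,$$

$$v_i=\bigl((2i_jt^{w_j})_{j<d},\,1\bigr),\qquad a_i=p_i+Lv_i.$$

We call $p_i$ a *tip* and $p_i'$ an *anchor*. We have $i_j\le t^{-(1-\varepsilon)w_j}$ and $w_j\le1/2$, and $i_j=0$ if $w_j=0$. Hence $p_i,p_i'\to0$, $v_i\to e_d$ and $a_i\to Le_d$, uniformly in $i$. In particular, $a_i\in\mathcal A$.

Direct calculation gives

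$$\langle v_i,p_i-p_{i'}\rangle=t|i-i'|^2,\qquad\langle v_i,p_i-p'_{i'}\rangle=t|i-i'|^2+t.$$

So every anchor $x$, and every tip $x$ other than $p_i$, satisfies

$$|x-p_i|\ge t/2,\qquad|a_i-x|^2\ge|a_i-p_i|^2+2Lt. \tag{23}$$

We next count nearby tips. Fix $i$ and $r=t^{1-y}\in[t,1]$. Since $i_j,i_j'\le t^{-w_j}$,

$$|p_i-p_{i'}|\le3\sum_j|i_j-i_j'|\,t^{1-w_j}.$$

This is at most $\varepsilon r/2$ if $|i_j-i'_j|\le\frac{\varepsilon}{6d}t^{w_j-y}$ for all $j$. At least $\min\{n_j,\frac{\varepsilon}{6d}t^{-[y-w_j]_+}\}$ values of $i'_j$ meet the $j$-th condition. Since $n_j\le2t^{-(1-\varepsilon)g_j}$ and $[y-w_j]_+\ge R(y,w_j)$, they form a fraction at least

$$\frac{\varepsilon}{12d}\,t^{(1-\varepsilon)[g_j-R(y,w_j)]_+}$$

of all $n_j$ values. Multiplying over $j$ and using (21) gives

$$\frac1M\#\{i':|p_i-p_{i'}|\le\varepsilon r/2\}\ge\Bigl(\frac{\varepsilon}{12d}\Bigr)^{d-1}r^{(1-\varepsilon)k}. \tag{24}$$

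*Step 3: the policies.* If $k\le d$, let $\gamma$ be the point mass at $0$. If $k>d$, let $\gamma$ have the continuous probability density proportional to $[t^2-|x|]_+^{k-d}$. In either case there is $c_1=c_1(k,d)>0$ such that

$$\gamma(B(x,r))\ge c_1(r/t^2)^k\qquad(x\in\operatorname{supp}\gamma,\ 0<r\le2t^2).$$

Indeed, in the second case $B(x,r)$ contains the ball of radius $r/4$ around $(1-r/(2t^2))x$. That ball lies inside $B(0,t^2)$, at distance at least $r/4$ from its boundary.

Call a translate of $\gamma$ a *mode*. Let $\mu^\circ$ place a mode of weight $\omega$ at each tip and a mode of weight $(1-M\omega)/M$ at each anchor. By (22), the latter weight is at least $1/(2M)\ge\omega$. Let $\mu_i$ be obtained by removing the mode at $p_i$ and dividing by $1-\omega$. These measures are supported in $\mathcal A$, and they have continuous densities if $k>d$.

We check that each belongs to $\mathcal P(c,k)$. Let $x$ be a point of its support, lying in a tip or anchor mode with index $i$. Let $\delta_N\to0$ be the diameter of the support of $\mu^\circ$.

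- If $r\le2t^2$, then $B(x,r)$ has mass at least $\omega c_1(r/t^2)^k\ge cr^k$, because $\bar t/t^2\to\infty$.
- If $2t^2<r\le\bar t$, the ball contains the whole mode, so its mass is at least $\omega\ge cr^k$.
- If $\bar t<r\le\delta_N$, then $t+\varepsilon r/2+2t^2\le r$. The ball contains the anchor mode of every index counted in (24). Its mass is thus at least $\frac12(\varepsilon/(12d))^{d-1}r^{(1-\varepsilon)k}$, which exceeds $cr^k$ because $\delta_N\to0$.
- If $r>\delta_N$, the ball has mass one.

*Step 4: a removed mode cannot be detected.* Let $\ell^\circ$ and $\ell^{(i)}$ be the ideal penalties of $\mu^\circ$ and $\mu_i$. Modes have radius at most $t^2$, so (23) gives

$$\ell^{(i)}(a_i)-\ell^\circ(a_i)\ge\Gamma:=2Lt-2Dt^2. \tag{25}$$

From now on, probabilities refer to sampling from $\mu^\circ$. Let $F_i$ be the event that no reference falls in the mode at $p_i$. By (23), this mode is disjoint from all the others. Hence $\mu_i^{\otimes N}$ has density $\mathbf 1_{F_i}/(1-\omega)^N$ with respect to $(\mu^\circ)^{\otimes N}$.

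Let $W$ be the average of these $M$ densities, so that $\mathbb EW=1$. For $i\ne i'$,

$$\Pr(F_i\cap F_{i'})=(1-2\omega)^N\le(1-\omega)^{2N}.$$

Therefore $\operatorname{Var}W\le1/(M(1-\omega)^N)$, which tends to zero by (22).

Given any estimator, put $Y=\min\{\Gamma,\max_i|\hat\ell(a_i)-\ell^\circ(a_i)|\}$. Its uniform error against $\ell^\circ$ is at least $Y$. By (25), its uniform error against each $\ell^{(i)}$ is at least $\Gamma-Y$. Adding its risk at $\mu^\circ$ to its average risk at the $\mu_i$ gives

$$2\mathcal R_N(\hat\ell)\ge\mathbb E[Y+W(\Gamma-Y)]\ge\Gamma\,\mathbb E\min\{1,W\}=(1-o(1))\Gamma.$$

*Step 5: the quantile radius.* If $W>0$, some $F_i$ occurs. All references then lie in the support of $\mu_i$, so $X_1(a_i)^2-\ell^\circ(a_i)\ge\Gamma$. By (11) and (13),

$$\mathcal R_N(\ell_{r_q})\ge\Gamma\Pr(W>0)-\mathbb E\phi(r_q)=(1-o(1))\Gamma.$$

Finally, $\lim_N\Gamma/(2Dt_N)\ge(1-\varepsilon)^2(1-2\varepsilon)^{1/k}$. Letting $\varepsilon\downarrow0$ proves the lower bounds in (5)–(7). For $k>d$ we used only continuous densities, which proves the last assertion of the theorem. $\square$

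### A.4 Proof of Theorem 4.2

Fix $a$ and put $Z=X_1(a)-\rho(a)$. A reference within distance $z$ of a nearest support point to $a$ forces $Z\le z$. Thus $\Pr(Z>z)\le(1-\lambda_z)^N$.

If $Z\le r$, then $\ell_r(a)\le\ell_{\rm supp}(a)$, and the error is at most $2Dr$ by (11). If $Z>r$, the error equals

$$\int_r^Z2(X_1(a)-z)\,dz\le2Dr+\int_{2r}^\infty2[D-z]_+\mathbf 1_{\{Z>z\}}\,dz.$$

Taking expectations proves (8). Its case $r=0$, together with (11), (13) and $I_N(0)\le I_{N-1}(0)$, proves (9).

For (10), we use a net argument like the one Brunel (2019) applies to caps. The function $X_2^2-\rho^2$ is obtained by taking maxima and minima of the affine functions $a\mapsto|a-b_i|^2-|a-p|^2$ with $p\in S$. It is therefore $2D$-Lipschitz.

By a volume comparison, $\mathcal A$ contains an $\varepsilon/(2D)$-net with at most $(1+4D^2/\varepsilon)^d$ points. By (15), at each net point $X_2^2-\rho^2$ exceeds $\varepsilon$ with probability at most $2(1-\Lambda_\varepsilon)^{\lfloor N/2\rfloor}$. If this happens at no net point, then $H_2\le2\varepsilon$. Since $H_2\le D^2$ always, we get $\mathbb EH_2\le U_N$. Now apply (12) and (13). $\square$

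### A.5 Proof of Corollary 5.1

Fix $a\in\mathcal A$, a nearest point $p\in S$, and a ball $B(z,r_0)\ni p$ as in the hypothesis. The point $p$ is also nearest to $a$ within this ball. So there is a unit vector $n$ with $p=z+\zeta n$ and $a=p+\rho(a)n$, where $0\le\zeta\le r_0$.

For $0<\delta\le r_0/4$, consider the cylinder of points

$$x=p-un+v,\qquad \delta\le u\le2\delta,\quad v\perp n,\quad|v|^2\le r_0\delta/2.$$

Each such point satisfies

$$|x-z|\le\sqrt{(r_0-u)^2+|v|^2}\le r_0-\delta/2,\qquad|a-x|^2-\rho(a)^2=2\rho(a)u+u^2+|v|^2\le5D\delta.$$

The cylinder has volume of order $\delta^{(d+1)/2}$, and $f\ge f_0(\delta/2)^\sigma$ on it. Hence $\Lambda_{5D\delta}=\Omega(\delta^{(d+1+2\sigma)/2})$. Taking $\delta$ to be a large constant multiple of $(\log N/N)^{2/(d+1+2\sigma)}$ shows that

$$U_N=O\bigl((\log N/N)^{2/(d+1+2\sigma)}\bigr).$$

The first claim follows from (10). Since $\sigma<(d-1)/2$, we also have $U_N=o(N^{-1/d})$.

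Because $f$ is bounded, $\Pr(u_i\le r)\le CNr^d$. The event $r_q\le r$ requires $u_i\le r$ for at least $qN$ indices. By Markov's inequality, it has probability at most $CNr^d/q$. So $r_q\ge c_2N^{-1/d}$ with probability at least $1/2$, for some $c_2>0$.

Fix $a\in\mathcal A\setminus S$, so that $\rho(a)>0$. Since $X_1(a)^2-\ell_r(a)\ge\rho(a)\min\{\rho(a),r\}$,

$$\ell_{\rm supp}(a)-\ell_{r_q}(a)\ge\rho(a)\min\{\rho(a),r_q\}-H_1.$$

Taking expectations and using $\mathbb EH_1\le U_N=o(N^{-1/d})$ proves the second claim. $\square$
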